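\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\REC}{\mathrm{REC}}
\allowdisplaybreaks

\title{Sharp Variance Rates and Optimal Complexity for Nested Estimation in Sequential Neural Posterior Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential neural posterior estimation by automatic posterior transformation (APT) minimizes a loss that contains the expected logarithm of a normalizing constant. Yang, Xiong and He estimated this loss and its gradient by antithetic multilevel Monte Carlo (MLMC). For the gradient they proved the variance decay exponent $\min\{2,s/2\}$, assuming a bounded score and importance weights with a moment of order $s>2$. We show that the sharp exponent is $\min\{2,s-1-2s/u\}$, where the score needs only a moment of order $u\in[2,\infty]$. For the loss, with log-weights having a moment of order $q\ge2$, the sharp exponent is $\min\{2,(s-1)(1-2/q)\}$. We then determine, up to constant factors, the cost of reaching accuracy $\epsilon$ by any algorithm based on pointwise evaluations of the density estimator. This cost is of order $\epsilon^{-2}$ if and only if $1/s+1/u\le1/2$ for the gradient, and if and only if $(s-2)(q-2)\ge2$ for the loss. Randomized MLMC can fail on these two boundaries. An unbiased estimator without tuning parameters covers them, and its truncation is optimal in all remaining cases. Convergence rates for stochastic gradient descent follow.
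\end{abstract}

\section{Introduction}

Many scientific models are specified by a simulator whose likelihood cannot be evaluated \cite{cranmer}. Sequential neural posterior estimation fits a conditional density estimator to simulated data, and concentrates the simulations near the observation by changing the proposal from round to round \cite{papamakarios}. Automatic posterior transformation (APT) \cite{apt} corrects for this change through a normalizing constant. Its loss and the gradient of its loss are therefore nested expectations.

Yang, Xiong and He \cite{yxh} applied antithetic multilevel Monte Carlo (MLMC) \cite{giles} and its unbiased randomizations \cite{blanchet,rhee} to these expectations. Their guarantees rest on two bounds for the variance of the level corrections \cite[Theorems 3.1 and 3.2]{yxh}. These adapt results of Goda, Hironaka and Iwamoto \cite{ghi} and of Goda, Hironaka, Kitade and Foster \cite{ghkf} for Bayesian experimental design. The gradient bound requires a uniformly bounded score, which excludes even a Gaussian density estimator. These papers give sufficient conditions only.

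Related estimators have been studied for latent variable models by Ishikawa and Goda \cite{ishikawa} and by Shi and Cornish \cite{shi}, whose sufficient moment conditions admit unbounded integrands. For a fixed target distribution, Deligiannidis, Jacob, Khribch and Wang \cite{djkw} analyze importance sampling with unbounded weights and remove its bias by coupling. Block and Shetty \cite{block} determine the sample complexity of estimating one normalizing constant. In APT the target varies with the outer sample, and the moments are controlled only on average over that sample. Rare outer samples with very uneven weights then determine the rates.

In this paper we find the sharp variance exponents and the optimal complexity of the nested problem. Table~\ref{tab} summarizes the comparison. For example, with a bounded score the best exponent $2$ requires three moments of the weights rather than four. The exponent $s-1$ is familiar from the Fuk--Nagaev inequality \cite{fuk}. We reach it by writing both corrections exactly in terms of Rademacher sums of self-normalized weights, which also handles unbounded scores. The complexity results use a sequential unbiased estimator and matching lower bounds, with no logarithmic gap.

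\begin{table}[ht]
\centering\small
\caption{The weights, log-weights and score have moments of orders $s$, $q$ and $u$.}\label{tab}
\begin{tabular}{lll}
\toprule
 & \cite{ghi,ghkf,yxh} & This paper\\
\midrule
Variance exponent, loss & $\min\{2,\frac s2(1-\frac2q)\}$ & $\min\{2,(s-1)(1-\frac2q)\}$, sharp\\[2pt]
Variance exponent, gradient & $\min\{2,\frac s2\}$ for $u=\infty$ & $\min\{2,s-1-\frac{2s}u\}$, sharp\\[2pt]
Cost $\mco(\epsilon^{-2})$, loss & if $(s-2)(q-2)>4$ & if and only if $(s-2)(q-2)\ge2$\\[2pt]
Cost $\mco(\epsilon^{-2})$, gradient & if $s>2$ and $u=\infty$ & if and only if $\frac1s+\frac1u\le\frac12$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:nested} sets up the problem. Section~\ref{sec:ml} states the variance rates, introduces the sequential estimator and gives the optimal complexity. Section~\ref{sec:sgd} treats stochastic gradient descent (SGD), and Section~\ref{sec:end} discusses limitations. The longer proofs are in the appendices.

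\section{Nested APT}\label{sec:nested}

\subsection{Problem formulation}

Let $p(\theta)$ be the prior, $\tilde p(\theta)$ the proposal and $p(x|\theta)$ the simulator. An \emph{outer sample} is a draw $(\theta,x)\sim\tilde p(\theta)p(x|\theta)$, and $\tilde p(x)$ is the law of $x$. \emph{Inner samples} $\theta',\theta_0',\theta_1',\dots$ are iid draws from the proposal, independent of the outer sample. We write $\E_x$ and $\PP_x$ for conditioning on $x$. The Euclidean norm is $|\cdot|$, the $L^b$ norm is $\|\cdot\|_b$, and its conditional version is $\|\cdot\|_{b,x}$.

For a density estimator $q_{F(x,\phi)}(\theta)$ with parameter $\phi\in\mathbb R^d$, put
\[
g(x,\theta)=\frac{q_{F(x,\phi)}(\theta)}{p(\theta)},\qquad h(x,\theta)=\nabla_\phi\log g(x,\theta),\qquad Z(x)=\E_x[g(x,\theta')].
\]
We assume that $g$ and $Z$ are positive and finite, and keep $\phi$ fixed until Section~\ref{sec:sgd}. The \emph{weight} and the \emph{score} of an inner sample are
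\[
W=g(x,\theta')/Z(x),\qquad h=h(x,\theta'),
\]
so that $\E_xW=1$. The values at $\theta'_j$ are denoted by $g_j,W_j,h_j$. The APT loss and its gradient are $\cL(\phi)=\E\psi$ and $\nabla\cL(\phi)=\E\rho$, where
\[
\psi=-\log g(x,\theta)+\log Z(x),\qquad \rho=-h(x,\theta)+\E_x[Wh].
\]
As in \cite{yxh}, differentiation and expectation are assumed to commute. We use one assumption for each target.

\begin{ass}[Loss]\label{L}
For some $s,q\in(1,\infty)$, $\|W\|_s<\infty$ and $\|\log W\|_q<\infty$.
\end{ass}

\begin{ass}[Gradient]\label{G}
For some $s\in(1,\infty)$ and $u\in(1,\infty]$ with $1/s+1/u<1$, $\|W\|_s<\infty$ and $\|h\|_u<\infty$.
\end{ass}

These moments are taken under the product law $\tilde p(x)\tilde p(\theta')$. This is the law used in \cite{ghkf} and in the proof given in \cite{yxh}. The statements in \cite{yxh} name the joint law instead, but moments under the joint law alone do not give any geometric decay (Remark~\ref{rem:joint}).

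Our results are expressed through the indices
\[
\tau_1=\Big(1-\frac1s\Big)\Big(1-\frac1q\Big),\qquad \tau_2=1-\frac1s-\frac1u,\qquad v_i=\frac1{1-\tau_i},\qquad \bar v_i=\min\{v_i,2\}.
\]
Index $1$ always refers to the loss and index $2$ to the gradient. Note that $\tau_1\ge1/2$ is equivalent to $(s-2)(q-2)\ge2$. When a complete estimator is considered, its non-nested term also needs a moment. We then impose the \emph{outer condition}
\begin{equation}\label{outer}
\|\psi\|_{\bar v_1}<\infty\ \text{ for the loss},\qquad \|h(x,\theta)\|_{\bar v_2}<\infty\ \text{ for the gradient}.
\end{equation}

\subsection{Nested estimation}

With $M$ inner samples, the nested estimators are
\[
\psi_M=-\log g(x,\theta)+\log\frac1M\sum_{j=1}^Mg_j,\qquad 
\rho_M=-h(x,\theta)+\frac{\sum_{j=1}^Mg_jh_j}{\sum_{j=1}^Mg_j}.
\]
Let $M_\ell=2^\ell M_0$. The antithetic corrections of \cite{ghi,ghkf,yxh} are $\Delta\psi_0=\psi_{M_0}$, $\Delta\rho_0=\rho_{M_0}$ and, for $\ell\ge1$,
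\[
\Delta\psi_\ell=\psi_{M_\ell}-\tfrac12\big(\psi^{(a)}_{M_{\ell-1}}+\psi^{(b)}_{M_{\ell-1}}\big),\qquad
\Delta\rho_\ell=\rho_{M_\ell}-\tfrac12\big(\rho^{(a)}_{M_{\ell-1}}+\rho^{(b)}_{M_{\ell-1}}\big).
\]
Here $(a)$ and $(b)$ refer to the two halves of the $M_\ell$ inner samples.

\section{Multilevel nested APT}\label{sec:ml}

\subsection{Sharp variance decay}

\begin{theorem}\label{thm:loss}
Under Assumption~\ref{L} with $q\ge2$,
\[
\E|\Delta\psi_\ell|^2=\mco(2^{-r_1\ell}),\qquad r_1=\min\Big\{2,(s-1)\Big(1-\frac2q\Big)\Big\}.
\]
If $\tau_1\ge1/2$, then also $\E|\Delta\psi_\ell|=\mco(2^{-\ell})$.
\end{theorem}

\begin{theorem}\label{thm:grad}
Under Assumption~\ref{G} with $u\ge2$,
\[
\E|\Delta\rho_\ell|^2=\mco(2^{-r_2\ell}),\qquad r_2=\min\Big\{2,s-1-\frac{2s}u\Big\}.
\]
If $\tau_2\ge1/2$, then also $\E|\Delta\rho_\ell|=\mco(2^{-\ell})$.
\end{theorem}

The proofs are in Appendix~\ref{app:var} and also bound moments of other orders. The constants depend only on the exponents and the norms in the assumptions. Neither $r_1$ nor $r_2$ can be increased, as the next theorem shows. It is proved in Appendix~\ref{app:lower}.

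\begin{theorem}\label{thm:sharp}
For all $s,q\in(1,\infty)$ and $u\in(1,\infty]$, there is an APT problem with $\theta$ independent of $x$ and with $\|W\|_s$, $\|\log W\|_q$, $\|h\|_u$ finite such that, for some $c>0$ and all large $\ell$,
\[
\Var[\Delta\psi_\ell]\ge c\,\ell^{-2}2^{-r_1\ell},\qquad \Var[\Delta\rho_\ell]\ge c\,\ell^{-2}2^{-r_2\ell}.
\]
\end{theorem}

As an illustration, take a univariate linear Gaussian model with Gaussian prior and proposal, in which the outer sample has correlation $\varrho\in(0,1)$. Use a linear Gaussian density estimator, at the true posterior. Then $W=p(x|\theta')/\tilde p(x)$ has a moment of order $s$ exactly when $s<1+1/\varrho$, while $\log W$ and $h$ are nonconstant polynomials in $(x,\theta')$. The gradient theorems of \cite{ghkf,yxh} do not apply. Theorems~\ref{thm:loss} and~\ref{thm:grad} give every exponent below $\min\{2,1/\varrho\}$.

\subsection{Unbiased MLMC for APT}

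The randomized unbiased estimator (RU-MLMC) draws an independent level $L$ with $\PP(L=\ell)=w_\ell>0$ and returns $\Delta\psi_L/w_L$ or $\Delta\rho_L/w_L$. In both cases
\[
r_i=\min\{2,\,1+s(2\tau_i-1)\},
\]
so its range of validity can be read off from $\tau_i$.

\begin{corollary}\label{cor:ru}
Consider the loss under Assumption~\ref{L} or the gradient under Assumption~\ref{G}, together with \eqref{outer}. If $\tau_i>1/2$ and $w_\ell\propto2^{-\alpha\ell}$ with $1<\alpha<r_i$, then RU-MLMC is unbiased and has finite variance and finite expected cost. If $\tau_i\le1/2$, there is a problem for which no choice of $(w_\ell)$ makes both finite.
\end{corollary}

\begin{proof}
Let $\Delta_\ell$ be the relevant correction. The second moment is $\sum_\ell\E|\Delta_\ell|^2/w_\ell$, and the expected cost is of order $\sum_\ell w_\ell M_\ell$. Suppose that $\tau_i>1/2$. Then $q>2$, respectively $u>2$, so $\Delta_0\in L^2$ and both series converge. By the strong law, $\psi_M\to\psi$, respectively $\rho_M\to\rho$, almost surely. The bounds \eqref{logbound} and \eqref{snisbound} below give uniform integrability, and unbiasedness follows by telescoping.

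By Cauchy--Schwarz, the product of the two series is at least $\big(\sum_\ell(M_\ell\E|\Delta_\ell|^2)^{1/2}\big)^2$. If $\tau_i\le1/2$, then $r_i\le1$. For the problem of Theorem~\ref{thm:sharp}, the terms of this sum are then at least a constant times $1/\ell$ for large $\ell$, so it diverges.
\end{proof}

\subsection{An unbiased estimator that reaches the boundary}

To go further, we let the number of inner samples depend on their weights. Let $\xi_1,\xi_2,\dots$ be iid uniform on $(0,1)$, independent of everything else, and set
\[
T_j=g_j/\xi_j,\qquad N=\min\{j\ge1:T_j>g_0\},\qquad J(n)=\operatorname*{arg\,max}_{1\le j\le n}T_j .
\]
The \emph{record estimators} of the loss and the gradient are
\begin{align*}
U_{\REC}&=-\log g(x,\theta)+\log g_0+\sum_{n=1}^{N-1}\log\frac{g_0}{T_{J(n)}},\\
V_{\REC}&=-h(x,\theta)+h_0+\sum_{n=1}^{N-1}\big(h_0-h_{J(n)}\big).
\end{align*}
They use one simulator call and $N+2$ evaluations of the density estimator. With the random inputs held fixed, $V_{\REC}=\nabla_\phi U_{\REC}$ almost surely.

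The time $N$ is the holding time of an independent Metropolis--Hastings chain started at $\theta'_0$. The form of $V_{\REC}$ follows the coupling estimators of \cite{glynn,middleton,djkw}, with the lagged chain replaced by a running maximizer. The ratios $g_j/\xi_j$ are those of priority sampling \cite{duffield}.

\begin{theorem}\label{thm:rec}
We have $\E N\le4+2\E[W\log^+W]$. Moreover, with constants depending only on the exponents:
\begin{enumerate}
\item[(i)] Under Assumption~\ref{L}, $\E[U_{\REC}\mid\theta,x]=\psi$ and
\[
\E|U_{\REC}-\psi|^{v_1}\le C\,(1+\|\log W\|_q)^{v_1}\,(\E W^s)^{1-v_1/q}.
\]
\item[(ii)] Under Assumption~\ref{G}, $\E[V_{\REC}\mid\theta,x]=\rho$ and
\[
\|V_{\REC}-\rho\|_{v_2}\le C\,\|W\|_s\|h\|_u .
\]
\end{enumerate}
In particular, if $\tau_i\ge1/2$ and \eqref{outer} holds, the estimator is unbiased with finite variance and finite expected cost.
\end{theorem}

The proof is in Appendix~\ref{app:rec}. Up to the constant, (ii) is the bound that H\"older's inequality gives for $Wh$, the estimator one would use if $Z(x)$ were known.

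\subsection{Truncation and optimal complexity}

Fix $B\ge2$. Let $\mathcal C_1$ be the class of APT problems for which the norms in Assumption~\ref{L} and the first norm in \eqref{outer} are at most $B$. Define $\mathcal C_2$ in the same way from Assumption~\ref{G} and the second norm in \eqref{outer}.

We consider randomized algorithms with free access to the prior, the proposal and the simulator. They access the density estimator by evaluating $q_{F(x,\phi)}(\theta)$ and its $\phi$-gradient at arbitrary, adaptively chosen points, at unit cost per point. Let $\mathrm{Cost}_i(\epsilon)$ be the infimum of the worst-case expected cost on $\mathcal C_i$, over algorithms whose root mean squared error is at most $\epsilon$ throughout $\mathcal C_i$.

\begin{theorem}\label{thm:opt}
For $i=1,2$, as $\epsilon\to0$,
\[
\mathrm{Cost}_i(\epsilon)\asymp\epsilon^{-\max\{2,\,1/\tau_i\}}.
\]
\end{theorem}

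\begin{proof}
The lower bound is proved in Appendix~\ref{app:lower}. For the upper bound, let $V$ be the relevant record estimator and $\bar v=\bar v_i$. By Theorem~\ref{thm:rec}, $\E|V|^{\bar v}$ and $\E N$ are bounded on $\mathcal C_i$. The truncation $[V]_c=V\min\{1,c/|V|\}$ satisfies
\begin{equation}\label{clip}
\big|\E[V]_c-\E V\big|\le c^{1-\bar v}\,\E|V|^{\bar v},\qquad \E\big|[V]_c\big|^2\le c^{2-\bar v}\,\E|V|^{\bar v}.
\end{equation}
With $c=n^{1/\bar v}$, the average of $n$ iid copies of $[V]_c$ has expected cost $\mco(n)$ and mean squared error $\mco(n^{2/\bar v-2})=\mco(n^{-\min\{1,2\tau_i\}})$.
\end{proof}

No truncation is needed when $\tau_i\ge1/2$. When $\tau_i<1/2$, the lower bound rules out any unbiased estimator whose variance and expected cost are both bounded on $\mathcal C_i$. In particular, a second moment of the weights does not give the Monte Carlo rate for the loss for any finite $q$: at $s=2$ the optimal cost has order $\epsilon^{-2q/(q-1)}$.

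\section{Convergence results of SGD}\label{sec:sgd}

The SGD guarantee in \cite[Theorem 4.1]{yxh} assumes a gradient estimator with bounded variance. Theorem~\ref{thm:rec} supplies an unbiased one whenever the bounds defining $\mathcal C_2$ hold for all $\phi$ and $\tau_2\ge1/2$. Combined with the standard analyses of biased SGD \cite{ajalloeian} and of gradient clipping \cite{zhang}, it gives a rate for every $\tau_2>0$.

\begin{theorem}
Suppose that the bounds defining $\mathcal C_2$ hold at every $\phi\in\mathbb R^d$, that $\nabla\cL$ is $\Gamma$-Lipschitz, and that $|\nabla\cL|^2\ge2\mu(\cL-\inf\cL)$ for some $\mu>0$. Start at an integer $t_0\ge\max\{2,2\Gamma/\mu\}$ and iterate
\[
\phi_{t+1}=\phi_t-\gamma_t[V_t]_{c_t},\qquad \gamma_t=\frac2{\mu t},\qquad c_t=t^{1/\bar v_2},
\]
where $V_t$ is a fresh copy of $V_{\REC}$ at $\phi_t$. Then each step has bounded expected cost, and
\[
G_t:=\E\cL(\phi_t)-\inf\cL=\mco(t^{-\zeta}),\qquad \zeta=\min\{1,2\tau_2\}.
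\]
\end{theorem}

\begin{proof}
Let $b_t$ be the bias of $[V_t]_{c_t}$ given $\phi_t$. Since $\gamma_t\le1/\Gamma$, smoothness gives
\[
\E[\cL(\phi_{t+1})\mid\phi_t]\le\cL(\phi_t)-\frac{\gamma_t}2|\nabla\cL(\phi_t)|^2+\frac{\gamma_t}2|b_t|^2+\frac{\Gamma\gamma_t^2}2\E\big[|[V_t]_{c_t}|^2\mid\phi_t\big].
\]
By \eqref{clip}, $G_{t+1}\le(1-2/t)G_t+Ct^{-1-\zeta}$. Hence $t(t-1)G_{t+1}\le(t-1)(t-2)G_t+Ct^{1-\zeta}$. Summing over $t$ proves the claim.
\end{proof}

\section{Concluding remarks}\label{sec:end}

One index for each target decides which rate is possible. Randomized MLMC attains the Monte Carlo rate for $\tau_i>1/2$, the record estimators attain it for $\tau_i\ge1/2$, and the optimal cost for $\tau_i<1/2$ has order $\epsilon^{-1/\tau_i}$. The upper bounds use only that the pairs $(g_j,h_j)$ are iid given the outer sample. They therefore also apply to expected information gains \cite{ghi,ghkf} and to log marginal likelihoods \cite{ishikawa,shi}.

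The lower bounds are worst-case statements about pointwise evaluations. They do not cover methods that also sample from the density estimator or use its architecture. We have not compared the estimators numerically, and the sequential form of the record estimators may be a disadvantage on parallel hardware.

\appendix

\section{Proofs of Theorems~\ref{thm:loss} and~\ref{thm:grad}}\label{app:var}

Throughout the appendices, put
\[
K=(\E_xW^s)^{1/(s-1)}\ge1,\qquad z(t)=\E_x[\min\{W,t\}].
\]
Jensen's inequality under the probability measure $W\,\mathrm d\PP_x$, and the bound $1-z(t)\le\E_x[W\one_{W>t}]$, give
\begin{equation}\label{trunc}
\E_xW^b\le K^{b-1},\qquad 1-z(t)\le t^{1-b}\,\E_xW^b\qquad(1<b\le s).
\end{equation}
Truncating the weights in this way is a standard device; see \cite{chatterjee,block}. In this appendix, $C$ may depend on the exponents and on the norms in the assumptions.

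For $M$ inner samples, let $\omega_j=W_j/\sum_{i=1}^MW_i$, and let $|\omega|_b$ be the $\ell^b$ norm of this vector. Set $\sigma=1-1/s$ and
\[
R=\Big(\sum_{j=1}^M\omega_j^s\Big)^{1/(s-1)}\in(0,1].
\]

\begin{lemma}\label{lem:R}
For $b\in[1,\infty]$ and $\nu>0$,
\[
|\omega|_b\le R^{\min\{1-1/b,\,\sigma\}},\qquad \E R^\nu\le CM^{-\min\{\nu,\,s-1\}}.
\]
\end{lemma}

\begin{proof}
For $b\le s$, Jensen's inequality gives $\sum_j\omega_j\omega_j^{b-1}\le R^{b-1}$. For $b\ge s$, $|\omega|_b\le|\omega|_s=R^\sigma$. This proves the first bound.

Take $t=4^{1/(s-1)}K$, so that $z(t)\ge3/4$ by \eqref{trunc}. Since $e^{-y}\le1-\min\{y,1\}/2$ for $y\ge0$, we have $\E_xe^{-W/t}\le e^{-3/(8t)}$. Markov's inequality yields
\[
\PP_x\Big(\sum_jW_j\le\frac M4\Big)\le e^{-M/(8t)}\le C(K/M)^{s-1}.
\]
Outside this event, $R^{s-1}\le(4/M)^s\sum_jW_j^s$. Thus $\E R^{s-1}\le CM^{1-s}\E W^s$. Use $R\le1$ for $\nu>s-1$, and Jensen's inequality for $\nu<s-1$.
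\end{proof}

We next rewrite the corrections. Let $M=M_\ell=2n$. Draw independent Rademacher signs $\varepsilon_1,\dots,\varepsilon_n$ and put $\varepsilon_{n+j}=-\varepsilon_j$. By exchangeability, the laws of the corrections do not change if half $(a)$ is taken to be $\{j:\varepsilon_j=1\}$. Define
\[
D=\sum_{j=1}^M\varepsilon_j\omega_j,\qquad Y=\sum_{j=1}^M\varepsilon_j\omega_jh_j,\qquad \hat h=\sum_{j=1}^M\omega_jh_j.
\]
Let $\bar W_a,\bar W_b$ be the average weights in the two halves, and let $\hat h_a,\hat h_b$ be their self-normalized averages of the score. Then
\[
D=\frac{\bar W_a-\bar W_b}{\bar W_a+\bar W_b},\qquad \hat h_a=\frac{\hat h+Y}{1+D},\qquad \hat h_b=\frac{\hat h-Y}{1-D}.
\]
The outer terms cancel in the corrections, and we obtain the identities
\begin{align}
\Delta\psi_\ell&=-\tfrac12\log(1-D^2)=\log\cosh\big(\tfrac12\log(\bar W_a/\bar W_b)\big),\label{idpsi}\\
\Delta\rho_\ell&=\frac{DY-D^2\hat h}{1-D^2}=\tfrac12D\,(\hat h_a-\hat h_b).\label{idrho}
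\end{align}
Let $\E_\varepsilon$ denote expectation over the signs alone, and put $\kappa=\min\{1/2,\sigma\}$. The Khintchine--Kahane inequality states that $(\E_\varepsilon|\sum_{j\le n}\varepsilon_jy_j|^b)^{1/b}\le C_b(\sum_{j\le n}|y_j|^2)^{1/2}$ for Euclidean vectors $y_j$ and $1\le b<\infty$. Together with Lemma~\ref{lem:R}, it gives
\begin{equation}\label{khin}
(\E_\varepsilon|D|^b)^{1/b}\le C_bR^\kappa,\qquad (\E_\varepsilon|Y|^b)^{1/b}\le C_b\Big(\sum_j\omega_j^2|h_j|^2\Big)^{1/2}.
\end{equation}
We will also use the elementary inequality $2\kappa\ge\min\{1,s-1\}$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $1\le k\le q$. By \eqref{khin} and Lemma~\ref{lem:R}, $\E|D|^b\le C_bM^{-\min\{b\kappa,s-1\}}$. Taking first $b=2k$ and then $b$ large gives
\[
\E|D|^{2k}\le CM^{-\min\{k,s-1\}},\qquad \PP(|D|>1/2)\le CM^{1-s}.
\]
Let $\bar W$ be the average of any fixed number of the weights. Convexity of $\log^-$ gives $\|\log^-\bar W\|_q\le\|\log W\|_q$, and $\E\bar W=1$ gives $\|\log^+\bar W\|_q\le C$. Thus
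\begin{equation}\label{logbound}
\|\log\bar W\|_q\le C,
\end{equation}
and consequently $\|\Delta\psi_\ell\|_q\le C$. On $\{|D|\le1/2\}$, \eqref{idpsi} gives $0\le\Delta\psi_\ell\le D^2$. H\"older's inequality on the complement yields
\[
\E|\Delta\psi_\ell|^k\le\E|D|^{2k}+C\,\PP(|D|>1/2)^{1-k/q}\le CM^{-\min\{k,\,(s-1)(1-k/q)\}}.
\]
For $k=2$ the exponent is $r_1$. For $k=1$ it is $\min\{1,s\tau_1\}$. This equals $1$ if $\tau_1\ge1/2$, because then $s>2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $H$ be the $\ell^u$ norm of $(|h_1|,\dots,|h_M|)$, so that $\|H\|_u\le M^{1/u}\|h\|_u$. Put $\kappa'=\min\{1/2,\tau_2\}\le\kappa$, and define $b_1,b_2$ by $1/b_1=1-1/u$ and $1/b_2=1/2-1/u$. Since $\sigma=1/u+\tau_2$, H\"older's inequality for sums and Lemma~\ref{lem:R} give
\begin{equation}\label{holder}
|\hat h|\le H|\omega|_{b_1}\le HR^{1/u},\qquad \Big(\sum_j\omega_j^2|h_j|^2\Big)^{1/2}\le H|\omega|_{b_2}\le HR^{1/u+\kappa'}.
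\end{equation}
The second form in \eqref{idrho} shows that $|\Delta\rho_\ell|\le H$ always. Using the first form when $|D|\le1/2$, we get, for any $b\ge1$,
\[
|\Delta\rho_\ell|\le\tfrac43\big(|D||Y|+D^2|\hat h|\big)+H|2D|^b.
\]
Set $\nu=\kappa+\kappa'+1/u$ and choose $b\ge\nu/\kappa$. For finite $k\in[1,u]$, Cauchy--Schwarz, \eqref{khin}, \eqref{holder} and $R\le1$ give
\[
\E_\varepsilon|\Delta\rho_\ell|^k\le CH^kR^{k\nu}.
\]
If $k<u$, H\"older's inequality and Lemma~\ref{lem:R} now yield
\[
\E|\Delta\rho_\ell|^k\le CM^{k/u}\big(\E R^{k\nu/(1-k/u)}\big)^{1-k/u}\le CM^{-\min\{k(\kappa+\kappa'),\ s-1-ks/u\}}.
\]
For $k=u$ the final bound is $CM$, which follows directly from $R\le1$.

If $\tau_2\ge1/2$, then $\kappa+\kappa'=1$ and $s\ge2$. The exponent is then $r_2$ for $k=2$, and $\min\{1,s\tau_2\}=1$ for $k=1$. If $\tau_2<1/2$, then $s-1-2s/u\le\min\{1,s-1\}\le2\kappa$, so the exponent for $k=2$ is again $r_2$.
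\end{proof}

For Corollary~\ref{cor:ru} we record one more bound. By symmetry, $\E\omega_1^s=\E R^{s-1}/M\le CM^{-s}$. Hence, for every $M$,
\begin{equation}\label{snisbound}
\|\hat h\|_{v_2}\le M\|\omega_1\|_s\|h\|_u\le C.
\end{equation}

\section{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

Here constants depend only on the exponents. Dividing $g$ by $Z(x)$ changes neither $N$ nor the estimators, so we take $T_j=W_j/\xi_j$. Put
\[
T_n^*=T_{J(n)},\qquad \bar F(t)=\PP_x(W\ge t),\qquad a(t)=\PP_x(T_1>t)=z(t)/t.
\]
The function $a$ is positive, continuous and nonincreasing, and $\bar F\le a$. Also $z'=\bar F$ almost everywhere and $z(\infty)=1$. We have $\{N>n\}=\{T_n^*\le W_0\}$. Given $x$ and $\theta'_0$, the time $N$ is geometric with mean $1/a(W_0)$.

\begin{lemma}\label{lem:N}
We have $\E_xN\le4+2\E_x[W\log^+W]$. For $1<b\le s$ and $n\ge1$,
\[
\E_xN^b\le C_bK^{b-1},\qquad \PP_x(N>n)\le Cn^{-1}\min\{1,K/n\}^{s-1}.
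\]
\end{lemma}

\begin{proof}
Let $t\ge1$ satisfy $z(t)\ge1/2$. Then $1/a(w)\le2w$ for $w\ge t$, and $1/a(w)\le\min\{2t,1/\bar F(w)\}$ for $w<t$. Since $\PP_x(\bar F(W_0)\le y)\le y$, for $b\ge1$ we get
\[
\E_x\,a(W_0)^{-b}\le2^b\,\E_xW^b+\int_0^1\min\{2t,1/y\}^b\,\mathrm dy.
\]
For $b=1$ the integral equals $1+\log(2t)$. We may take $\log t=2\E_x[W\log^+W]$, since then $\E_x[W\one_{W>t}]\le1/2$. This gives the first claim.

For $b>1$ the integral is at most $\frac b{b-1}(2t)^{b-1}$, and by \eqref{trunc} we may take $t=2^{1/(s-1)}K$. A geometric variable with mean $1/a$ has $b$th moment at most $C_ba^{-b}$, which gives the second claim.

Finally, $N>n$ forces $W_0>\max_{1\le j\le n}W_j$. By exchangeability, this has probability at most $1/(n+1)$. Combining this with Markov's inequality for $N^s$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
The cost bound follows from Lemma~\ref{lem:N}. The inner variables are independent of $\theta$ given $x$, so it suffices to condition on $x$.

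\medskip\noindent\emph{Mean of the loss estimator.} We have $U_{\REC}=\psi+X$, where
\[
X=\log W_0+\sum_{n\ge1}\log^+\frac{W_0}{T_n^*}=\log W_0+\int_0^\infty\one_{t<W_0}\sum_{n\ge1}\one_{T_n^*\le t}\,\frac{\mathrm dt}t .
\]
Since $\sum_{n\ge1}\PP_x(T_n^*\le t)=1/a(t)-1$, Tonelli's theorem gives
\[
\E_xX=\E_x\log W+\int_0^\infty\bar F(t)\Big(\frac1{z(t)}-\frac1t\Big)\mathrm dt .
\]
The integrand is almost everywhere the derivative of the locally absolutely continuous function
\[
f(t)=\log z(t)-\E_x\log\min\{W,t\}=\log a(t)+\E_x\log^+(t/W).
\]
By dominated convergence, $f(0+)=0$ and $f(\infty)=-\E_x\log W$. Hence $\E_xX=0$.

\medskip\noindent\emph{Moment of the loss estimator.} Write $v=v_1$. Then $1<v<\min\{s,q\}$ and
\begin{equation}\label{videntity}
v-1=(s-1)(1-v/q).
\end{equation}
Put $S=1+\|\log W\|_{q,x}$ and $\lambda_n=\log^+(n/T_n^*)$. Because $\sum_{n\ge1}\log^+(w/n)\le\int_0^w\log(w/y)\,\mathrm dy=w$,
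\begin{equation}\label{Xsplit}
|X|\le|\log W_0|+W_0+\lambda_1+\sum_{n\ge2}\lambda_n\one_{N>n}.
\end{equation}
By \eqref{trunc} and $\lambda_1\le\log^-W_1$, each of the first three terms has conditional $L^v$ norm at most $SK^{1-1/v}$.

For $n\ge2$, let $i,i'$ be the indices of the two smallest of $\xi_1,\dots,\xi_n$, and let $\xi_{(2)}$ be the second smallest value. Then $T_n^*\ge\max\{W_i,W_{i'}\}/\xi_{(2)}$, so
\[
\lambda_n\le n\xi_{(2)}+\big(\log^-W_i\,\log^-W_{i'}\big)^{1/2}.
\]
Given $x$, the weights $W_i,W_{i'}$ are independent copies of $W$. Since $\xi_{(2)}\sim\mathrm{Beta}(2,n-1)$, each moment of $n\xi_{(2)}$ is bounded uniformly in $n$. Therefore $\|\lambda_n\|_{2q,x}\le CS$. Moreover, $a(T_n^*)$ is the minimum of $n$ independent uniform variables, so $\|a(T_n^*)\|_{4,x}\le C/n$. With $b=3q/2$, integrating out $W_0$ gives
\[
\E_x[\lambda_n^b\one_{N>n}]=\E_x[\lambda_n^b\bar F(T_n^*)]\le\|\lambda_n\|_{2q,x}^b\,\|a(T_n^*)\|_{4,x}\le CS^b/n.
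\]
By H\"older's inequality and Lemma~\ref{lem:N},
\[
\E_x[\lambda_n^v\one_{N>n}]\le(CS^b/n)^{v/b}\,\PP_x(N>n)^{1-v/b}\le CS^vn^{-1}\min\{1,K/n\}^{\nu},
\]
where $\nu=(s-1)(1-v/b)$. Since $b>q$, \eqref{videntity} gives $\nu>v-1$. Splitting the sum at $K$, we find
\[
\sum_{n\ge2}n^{-1/v}\min\{1,K/n\}^{\nu/v}\le CK^{1-1/v}.
\]
Minkowski's inequality in \eqref{Xsplit} now yields $\E_x|X|^v\le CS^vK^{v-1}$. Finally, H\"older's inequality in $x$ and \eqref{videntity} give
\[
\E|X|^v\le C(\E S^q)^{v/q}(\E K^{s-1})^{1-v/q},
\]
which proves (i).

\medskip\noindent\emph{Moment of the gradient estimator.} Now write $v=v_2$, so that $1/v=1/s+1/u$. We have $V_{\REC}=-h(x,\theta)+X'$, where
\[
X'=Nh_0-\sum_{n=1}^{N-1}h_{J(n)},\qquad |X'|\le N|h_0|+Nh^*,\qquad h^*=\max_{1\le j<N}|h_j|,
\]
and $h^*=0$ if $N=1$. Lemma~\ref{lem:N} gives $\|N\|_s\le C\|W\|_s$, so $\|Nh_0\|_v\le C\|W\|_s\|h\|_u$. If $u=\infty$, the same argument bounds $Nh^*$.

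Let $u<\infty$. Put $\delta=\min\{1,s-1\}$ and $b=s(1-\delta/u)$. Then $1<b<s$, because $\tau_2>0$. For $1\le j<n$, dropping the requirement $T_j\le W_0$ from the event $\{N=n\}$ gives
\[
\E_x\big[|h_j|^u\one_{N=n}\big]\le\E_x|h|^u\;\PP_x(N=n-1).
\]
Multiplying by $n^\delta$ and summing over $j$ and $n$, we obtain
\[
\E_x[N^\delta(h^*)^u]\le2\,\E_x|h|^u\;\E_xN^{1+\delta}\le CK^\delta\,\E_x|h|^u.
\]
Hence, by H\"older's inequality and Lemma~\ref{lem:N},
\[
\|Nh^*\|_{v,x}\le\|N^{\delta/u}h^*\|_{u,x}\,\|N^{1-\delta/u}\|_{s,x}\le CK^{\delta/u+(b-1)/s}\|h\|_{u,x}=C\|W\|_{s,x}\|h\|_{u,x}.
\]
H\"older's inequality in $x$ gives $\|X'\|_v\le C\|W\|_s\|h\|_u$. The same bound holds for $\E_x[Wh]$, and therefore for $V_{\REC}-\rho=X'-\E_x[Wh]$.

\medskip\noindent\emph{Mean of the gradient estimator.} Let $f$ be the positive or negative part of a coordinate of $h(x,\cdot)$, and put $f_j=f(\theta_j')$. Then $\E_x[Nf_0]=\E_x[f_0W_0/z(W_0)]$, which is finite almost surely by the preceding step. The $T_j$ have no ties, and given $x$ and $\theta_1'$ the variable $T_1$ has density $W_1/t^2$ on $(W_1,\infty)$. By symmetry among the first $n$ indices,
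\begin{align*}
\E_x\sum_{n=1}^{N-1}f_{J(n)}
&=\sum_{n\ge1}n\,\E_x\big[f_1(1-a(T_1))^{n-1}\bar F(T_1)\big]
=\E_x\Big[f_1\frac{\bar F(T_1)}{a(T_1)^2}\Big]\\
&=\E_x\Big[f_1W_1\int_{W_1}^\infty\frac{z'(t)}{z(t)^2}\,\mathrm dt\Big]
=\E_x\Big[\frac{f_1W_1}{z(W_1)}\Big]-\E_x[f_1W_1].
\end{align*}
Subtracting this from $\E_x[Nf_0]$ shows that $\E_xX'=\E_x[Wh]$. This completes (ii).
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

We first realize any measurable pair $g:[0,1)^2\to(0,1]$, $h:[0,1)^2\to\mathbb R$ as an APT problem. Let the prior be uniform on $[0,2)$ and the proposal uniform on $[0,1)$. Let $x$ be uniform on $[0,1)$, independently of $\theta$. For $\phi\in\mathbb R$ and $\theta\in[0,1)$, set
\[
g_\phi(x,\theta)=g(x,\theta)\big(1+\tfrac12\tanh(2\phi h(x,\theta))\big),\qquad g_\phi(x,\theta+1)=2-g_\phi(x,\theta).
\]
Then $q_{F(x,\phi)}=g_\phi(x,\cdot)/2$ is a positive probability density on $[0,2)$, and at $\phi=0$ it has the prescribed $g$ and $h$. Any evaluation, at any $\phi$, is determined by the values of $(g,h)$ at one point of the unit square. The joint and product laws coincide, so
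\[
\E\psi=-\E\log W,\qquad \E\rho=\E[(W-1)h].
\]
Since $v_1<q$ and $v_2<u$, the norms in \eqref{outer} are at most $\|\log W\|_q$ and $\|h\|_u$, respectively.

For a given $x$, we use three profiles as functions of $\theta\in[0,1)$.
\begin{itemize}
\item \emph{Flat.} Here $g$ is constant and $h=0$. Then $W=1$ and $\E_x\psi=\E_x\rho=0$.
\item \emph{Step.} Here $(g,h)=(1/4,0)$ for $\theta<1/2$ and $(g,h)=(3/4,1)$ otherwise. Then $W\in\{1/2,3/2\}$, $\E_x\psi=\frac12\log\frac43$ and $\E_x\rho=\frac14$.
\item \emph{Spike of order $m\ge2$.} Put $\Lambda=m^{(s-1)/q}$ and $\eta=m^{s/u}$. Take $(g,h)=(1,\eta)$ on an interval of length $1/m$, and $(g,h)=(e^{-\Lambda}/m,0)$ elsewhere.
\end{itemize}
When only one of $q,u$ is specified, the other is chosen arbitrarily. For a spike, $1/m\le Z\le2/m$. Thus $W\in[m/2,m]$ on the interval and $W\in[e^{-\Lambda}/2,e^{-\Lambda}]$ off it. As $m\to\infty$,
\begin{equation}\label{spikemom}
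\E_xW^s\le m^{s-1}+1,\qquad \E_x|\log W|^q\le(1+o(1))m^{s-1},\qquad \E_x|h|^u=m^{s-1}.
\end{equation}
If $u=\infty$, the last relation is replaced by $|h|\le1$. For large $m$ we also have
\begin{equation}\label{spikemean}
\E_x\psi\ge\Lambda/2,\qquad \E_x\rho\ge\eta/4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose disjoint intervals $\mathcal X_\ell\subset[0,1)$, $\ell\ge1$, of lengths $\delta_\ell=\ell^{-2}M_\ell^{1-s}/4$. Their total length is less than $1/2$. Use a fixed spike of order $M_\ell$ for $x\in\mathcal X_\ell$, and the step profile for all other $x$. The required norms are finite by \eqref{spikemom}.

Fix $x\in\mathcal X_\ell$. With probability at least $1/4$, none of the $M_\ell$ inner samples lies in the spike, and both corrections vanish. With probability at least $1/e$, exactly one does, say in half $(a)$. Then $\bar W_a/\bar W_b\ge2e^\Lambda$, $D\ge1/2$, $\hat h_a\ge\eta/2$ and $\hat h_b=0$. By \eqref{idpsi} and \eqref{idrho}, $\Delta\psi_\ell\ge\Lambda\log\cosh(1/2)$ and $\Delta\rho_\ell\ge\eta/8$. The law of total variance gives
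\begin{align*}
\Var[\Delta\psi_\ell]&\ge c\,\delta_\ell\Lambda^2=\tfrac c4\,\ell^{-2}M_\ell^{-(s-1)(1-2/q)},\\
\Var[\Delta\rho_\ell]&\ge c\,\delta_\ell\eta^2=\tfrac c4\,\ell^{-2}M_\ell^{-(s-1-2s/u)}.
\end{align*}
For the step profile, $\hat h_a=3/2-3/(4\bar W_a)$, and similarly for $(b)$. By \eqref{idpsi}, \eqref{idrho} and the central limit theorem, $M_\ell\Delta\psi_\ell$ and $M_\ell\Delta\rho_\ell$ then converge in law to positive multiples of a $\chi^2_1$ variable. Fatou's lemma, applied to the squared difference of two independent copies, shows that both variances are also at least $cM_\ell^{-2}$ for large $\ell$. Together these bounds prove the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:opt}]
Both parts use the classical method of hidden perturbations for randomized integration; see \cite{novak}.

\medskip\noindent\emph{The bound $\epsilon^{-1/\tau_i}$.} Let $Q=\lceil m^{s-1}\rceil$. Divide the $x$-axis into $Q$ equal intervals and the $\theta$-axis into $m$ equal intervals. The null problem has $g\equiv e^{-\Lambda}/m$ and $h\equiv0$, so its target is $0$. For each of the $Qm$ rectangles, form an alternative by setting $(g,h)=(1,\eta)$ on that rectangle.

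By \eqref{spikemom}, all these problems lie in $\mathcal C_i$ for large $m$. By \eqref{spikemean}, the target of each alternative is at least $\Lambda/(2Q)$ for the loss and $\eta/(4Q)$ for the gradient. In both cases it is at least $cm^{-s\tau_i}$. Let $m$ be the largest integer with $cm^{-s\tau_i}\ge5\epsilon$.

Consider an algorithm with root mean squared error at most $\epsilon$. Its output lies in $[-2\epsilon,2\epsilon]$ with probability at least $3/4$ under the null, and at most $1/4$ under each alternative. With the same random inputs, the two runs agree until the altered rectangle is queried. The null run must therefore query each rectangle with probability at least $1/2$. Its expected cost is at least $Qm/2\ge m^s/2\ge c'\epsilon^{-1/\tau_i}$.

\medskip\noindent\emph{The bound $\epsilon^{-2}$.} Let $c_0=\frac12\log\frac43$ for the loss and $c_0=\frac14$ for the gradient, and put $\delta=\epsilon/c_0$. Divide the $x$-axis into $Q\ge\delta^{-2}$ equal intervals. Independently give each interval the step profile with probability $\pi\in\{\frac12-8\delta,\frac12+8\delta\}$, and a fixed flat profile otherwise. Every resulting problem lies in $\mathcal C_i$, and its target is $c_0$ times the fraction of step intervals.

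Suppose that an algorithm has error at most $\epsilon$ and expected cost at most $n$ on $\mathcal C_i$. Its output divided by $c_0$ estimates $\pi$ with root mean squared error at most $2\delta$. It thus identifies $\pi$ with error probability at most $1/16$. Stopping it when it would exceed $16n$ evaluations adds at most $1/16$ to this probability. The stopped algorithm sees at most $16n$ independent Bernoulli$(\pi)$ variables. Their two possible joint laws must have total variation distance at least $3/4$, while their Kullback--Leibler divergence is $\mco(n\delta^2)$. Pinsker's inequality gives $n\ge c\epsilon^{-2}$.
\end{proof}

\begin{remark}\label{rem:joint}
In the proof of Theorem~\ref{thm:sharp}, take instead $\delta_\ell=\ell^{-2}/4$ and $\Lambda=\eta=1$. Let the simulator draw $x$ uniformly among the points for which $(x,\theta)$ lies in no spike. The score is uniformly bounded, and under the joint law $g/Z$ is bounded above and away from zero. However, $\PP(x\in\mathcal X_\ell)\ge\delta_\ell/2$, so the same argument shows that both variances are at least $c\ell^{-2}$. This is why the moment assumptions must refer to the product law.
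\end{remark}

\end{document}
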